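\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Pc}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CQFD}{\hfill\rule{2mm}{2mm}\medbreak}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Minimax frontier estimation by linear programming under unknown smoothness and adversarial outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frontier function of $d$ variables is estimated from $N$ points drawn below its graph, a fraction $\eps$ of which has been replaced by an adversary. The estimator solves small linear programs of total size $O(N\log^2N)$ and uses neither the smoothness nor $\eps$. For a frontier of H\"older smoothness $\beta$, its $L_1$ error is almost surely $O(N^{-\beta/(\beta+d)}+\eps)$, which is optimal. The same estimator attains the minimax $L_1$ rate on all Besov classes of bounded frontiers, up to any prescribed order of smoothness. We also determine the minimax rates on these classes for every $L_q$ loss, $1\le q<\infty$, with the exact logarithmic factors. They are attained adaptively when a bound on $\eps$ is given, and $L_1$ is the only one of these losses for which such a bound is never needed.
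\end{abstract}

\section{Introduction}

Frontier estimation is the problem of recovering a function $f$ from random points of the set
\[
S=\{(x,y):\ x\in I,\ 0\le y\le f(x)\},\qquad I=[0,1)^d .
\]
It goes back to {\sc Geffroy}~\cite{Gef}. For a uniform sample and a frontier of known H\"older smoothness $\beta$, the minimax $L_1$ rate is $N^{-\beta/(\beta+d)}$, and it is attained by piecewise polynomials ({\sc Korostelev} \& {\sc Tsybakov}~\cite{KT}). Densities that vanish at the frontier were treated by {\sc H\"ardle} {\it et al.}~\cite{HPT}.

For $d=1$, {\sc Bouchard} {\it et al.}~\cite{BGIN} used a linear program (LP) to find the kernel expansion of least area lying above the data. The almost sure $L_1$ rate $(\log N/N)^{\beta/(1+\beta)}$ was obtained in this way by {\sc Girard} {\it et al.}~\cite{GIN} for $\beta\le1$. {\sc Nazin} \& {\sc Girard}~\cite{NG} obtained it for periodic frontiers with $1<\beta\le2$, when $\beta$ and the H\"older constant are known. Their theorem is our starting point.

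The closest adaptive result is due to {\sc Jirak} {\it et al.}~\cite{JMR}. In univariate regression with one-sided errors, they combine local LPs with the method of {\sc Lepski}~\cite{Lep} and adapt to the H\"older smoothness and to the tail of the errors, with no loss in the $L_q$ rate. Multivariate boundary regression is studied by {\sc Selk} {\it et al.}~\cite{STM}. These methods envelop the data, so one misplaced point can ruin them. For instance, one sufficiently high point makes the LP of \cite{NG} infeasible.

Robust estimators of monotone frontiers were proposed by {\sc Cazals} {\it et al.}~\cite{CFS} and {\sc Aragon} {\it et al.}~\cite{ADT}. Without monotonicity, one can use the general estimators of {\sc Birg\'e}~\cite{Bir} and {\sc Baraud} {\it et al.}~\cite{BBS}, because the squared Hellinger distance between two uniform laws is comparable to the $L_1$ distance between their frontiers. For an exactly uniform sample with independent contamination, the existence of an estimator with $L_1$ risk $O(N^{-\beta/(\beta+d)}+\eps)$ follows from \cite{Bir}, and we do not claim it as new. That construction runs tests over exponentially large nets and is tied to the Hellinger loss. In density estimation, the effect of contamination on minimax rates was studied by {\sc Uppal} {\it et al.}~\cite{USP} and by {\sc Liu} \& {\sc Gao}~\cite{LG}. The latter showed that, under pointwise loss, one cannot adapt to both the smoothness and $\eps$.

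We construct an LP-estimator that removes the logarithm, the periodicity, the restrictions $d=1$ and $\beta\le 2$, and the knowledge of the smoothness from the theorem of \cite{NG}. It also goes beyond the other results above in two ways. First, it remains optimal in $L_1$ when an unknown number of points is replaced by an adversary who has seen the sample, although the sampling density is unknown and the programs have nearly linear total size. Second, it is optimal over the whole Besov scale, which includes spatially inhomogeneous and discontinuous frontiers. We find the minimax rate for every such class, every $\eps$ and every $L_q$ loss with $1\le q<\infty$. To our knowledge this classification is new even for $\eps=0$. It is the counterpart for frontiers of the dense and sparse zones of {\sc Donoho} {\it et al.}~\cite{DJKP}.

Three ideas in the construction come from other problems. Minimizing a hinge loss over shrinking neighbourhoods was used for robust classification by {\sc Awasthi} {\it et al.}~\cite{ABL}. Differences of robust fits across scales appear in {\sc Donoho} \& {\sc Yu}~\cite{DY}. Our threshold is a step-up rule of false discovery rate type, as in {\sc Abramovich} {\it et al.}~\cite{ABDJ}.

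Section~\ref{s2} describes the estimator. Section~\ref{s3} lists the assumptions and states an oracle inequality, and Section~\ref{s4} gives the minimax theorems. All proofs are in the Appendix.

\section{Problem statement and boundary estimator}\label{s2}

The \emph{clean sample} consists of $N$ independent points with a common density supported by $S$. We observe points $(X_i,Y_i)\in I\times\R$, $i=1,\dots,N$, which agree with the clean sample except for at most $\eps N$ indices, $0\le\eps\le1$. These indices and the new points may depend on $f$, on the clean sample and on extra randomness. We assume that $M^{-1}\le f\le M$ for a known $M\ge2$.

Let $\D_j$ be the partition of $I$ into dyadic cubes of \emph{level} $j$, that is, of volume $|Q|=2^{-jd}$. Fix an integer $\ell\ge1$ and put
\[
j_0=\Big\lfloor\frac{\log_2N}{\ell+d}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log_2N}{d}\Big\rfloor .
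\]
Throughout, $N$ is so large that $1\le j_0<J$.

Let $\Pi$ be the space of polynomials of degree less than $\ell$ in each variable. For $P\in\Pi$, let $\|P\|_Q$ be the sum of the absolute values of its coefficients after $Q$ has been rescaled to $I$. There is $c_0=c_0(d,\ell)\ge1$ such that
\begin{equation}\label{norm}
\sup_Q|P|\le\|P\|_Q\le\frac{c_0}{|Q|}\int_Q|P| .
\end{equation}
Set
\[
a=\frac1{14c_0M^2},\quad n_0=\Big\lceil\frac{2d\ell}a\Big\rceil,\quad
\theta=\frac{a^2}{32Mn_0^d},\quad \delta_k=2^{1-k}c_0M .
\]

\paragraph{Local programs.} On each dyadic cube $Q$ of level at most $J$, start from $P^0=0$. For $k=0,1,\dots$, as long as $N|Q|\delta_k\ge1$, let $P^{k+1}$ solve
\begin{align}
&\min_{P\in\Pi,\ \zeta}\quad \theta\delta_kN\int_QP+\sum_{i:\,X_i\in Q}\zeta_i \label{LP1}\\
&\text{subject to}\quad P(X_i)+\zeta_i\ge Y_i,\quad \zeta_i\ge0\quad(X_i\in Q),\label{LP2}\\
&\phantom{\text{subject to}}\quad \|P-P^k\|_Q\le\delta_k .\label{LP3}
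\end{align}
Ties are broken lexicographically. The last iterate is denoted by $P_Q$.

\paragraph{Choice of the partition.} For $j_0\le j<J$ and $Q\in\D_j$, put
\[
D_Q=N|Q|\max_{R\text{ child of }Q}\|P_R-P_Q\|_R .
\]
On each level, order these numbers as $D_{(1)}\ge D_{(2)}\ge\cdots$ and let
\begin{equation}\label{stepup}
k_j=\max\{k:\ D_{(k)}\ge\kappa\log(e2^{jd}/k)\},\qquad\max\emptyset=0 .
\end{equation}
Here $\kappa=\kappa(d,\ell,M)$ is a large constant, fixed in the proofs. The $k_j$ cubes with the largest values are \emph{selected}. Let $\widehat\Pc$ be the partition of $I$ into the maximal dyadic cubes of level at least $j_0$ that contain no selected cube. (A cube contains itself.) The estimator is
\[
\widehat f_N=\sum_{Q\in\widehat\Pc}P_Q\one_Q,\quad\text{truncated to }[0,M].
\]

\begin{Remark}\rm
With $\zeta=0$ and without (\ref{LP3}), the program asks for the covering function of least area, as in \cite{KT,BGIN,NG}. Here a point may be left uncovered at a price. This price, relative to the area, doubles at each step while the permitted move is halved. By the time the outliers dominate the objective, they can no longer move the solution far.
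\end{Remark}

\begin{Remark}\rm
There are at most $2N$ cubes, each observation lies in $J+1$ of them, and each cube needs $O(\log N)$ programs. The total size of the programs is therefore $O(N\log^2N)$. Each one is feasible and has a bounded number of variables apart from the slacks.
\end{Remark}

\section{Basic assumptions and preliminary results}\label{s3}

We use the following assumptions.
\begin{itemize}
\item[A1.] The function $f$ is measurable and $M^{-1}\le f\le M$.
\item[A2.] The density of the clean points vanishes outside $S$ and lies between $M^{-1}$ and $M$ on $S$.
\item[A3.] For some $0<s<\ell$, $0<p,r\le\infty$ and $L>0$,
\[
|f|_{s,p,r}:=\big\|\big(2^{js}\omega_\ell(f,2^{-j})_p\big)_{j\ge0}\big\|_{l_r}\le L,
\]
where $\omega_\ell(f,\cdot)_p$ is the modulus of smoothness of order $\ell$ in $L_p(I)$.
\end{itemize}
Under A1, the uniform law on $S$ satisfies A2. Assumption A3 says that $f$ lies in a ball of the Besov space $B^s_{p,r}$. It is not needed in this section.

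We write $\lesssim$ for an inequality up to a constant depending on $d,\ell,M$, and on $q$ when $q$ occurs. Once A3 is assumed, the constant may also depend on $s,p,r,L$.

For each altered index, put a unit mass at the old abscissa and another at the new one. Let $o_Q$ be the mass of $Q$, so that $o_I\le2\eps N$. For a family $\mathcal F$ of dyadic cubes, $T(\mathcal F)$ is the tree of all dyadic cubes that contain a member of $\mathcal F$.

\begin{lemma}\label{Llocal}
Under A1 and A2 there are random variables $\xi_Q\ge1$, determined by the clean sample, such that for every cube $Q$ of level at most $J$ and every $P\in\Pi$,
\begin{equation}\label{local}
N|Q|\,\|P_Q-P\|_Q\lesssim N\int_Q|f-P|+o_Q+\xi_Q .
\end{equation}
There is also an event $\Omega_N$, determined by the clean sample and of probability at least $1-N^{-2}$, on which every family $\mathcal F$ of disjoint cubes of levels at most $J$ satisfies
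\begin{equation}\label{noise}
\sum_{Q\in\mathcal F}\xi_Q\lesssim\#T(\mathcal F)+\log N .
\end{equation}
\end{lemma}
The term $\log N$ can be dropped when the cubes have levels at least $j_0$, since then $\#T(\mathcal F)>j_0$ unless $\mathcal F$ is empty.

Let $\Sc$ be a family of dyadic cubes, not necessarily disjoint, with levels in $[j_0,J]$. If $V_j$ is the total volume of its cubes of level $j$, define
\[
\Lambda_q(\Sc)=\Big(\sum_j\sigma_j^q\,\psi(V_j)\Big)^{1/q},\qquad
\sigma_j=\frac{2^{jd}}N,\qquad\psi(V)=V\log^q(e/V),
\]
with $\psi(0)=0$. Let $\partial\Sc$ be the set of cubes with levels in $[j_0,J]$ whose parent contains a member of $\Sc$.

A nonnegative array $(z_Q)$, indexed by the cubes with levels in $[j_0,J]$, is called \emph{tame} if, with $C=C(d,\ell,M)$,
\[
\#\{Q\in\D_j:\ z_Q>t\}\le C2^{jd}e^{-t/C}\qquad\text{for all $j$ and all }t\ge0 .
\]
Equivalently, the step functions $\sum_{Q\in\D_j}z_Q\one_Q$ are bounded in the Orlicz norm associated with $e^t-1$.

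The next two lemmas are deterministic. The second one prevents an outlier from being paid for once on every level, which would cost a logarithmic factor.

\begin{lemma}\label{Ltame}
Let $(z_Q)$ be tame and $1\le q<\infty$.

{\rm(a)} If $1\le n\le2^{md}$, and $\mathcal R$ is a set of cubes of levels at most $m+1$ with $\#\mathcal R\lesssim n$, then $\sum_{R\in\mathcal R}z_R^q\lesssim n\log^q(e2^{md}/n)$.

{\rm(b)} If $q>1$, then $\sum_{R\in\partial\Sc}|R|\,\big(z_R/(N|R|)\big)^q\lesssim\Lambda_q(\Sc)^q$.
\end{lemma}

\begin{lemma}\label{Ltree}
Let $\mu$ be a finite measure on $I$ and $B\ge\max\{1,\mu(I)\}$. For $j$ in some set of levels, let $\mathcal B_j\subset\D_j$ and $0<U_j\le\min\{1,4B2^{-jd}\}$. Suppose that the cubes $Q\in\mathcal B_j$ with $\mu(Q)<\log(e/U_j)$ have total volume at most $U_j^2$. Then $\#T(\bigcup_j\mathcal B_j)\lesssim B$.
\end{lemma}

These lemmas yield an oracle inequality. It splits the error into a part that is small in $L_q$ and a part, due to the outliers, that is small in $L_1$.

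\begin{Prop}\label{oracle}
Assume A1 and A2. There is $C_*=C_*(d,\ell,M)$ such that the following holds on $\Omega_N$. Let $1\le q<\infty$, let $\Sc\supset\D_{j_0}$ be a family of cubes with levels in $[j_0,J]$, and let $g=\sum_{Q\in\Sc}g_Q\one_Q$ with $g_Q\in\Pi$. Then $|\widehat f_N-f|\le u+v$, where $u,v\ge0$ and
\[
\|u\|_q\lesssim\|f-g\|_q+\Lambda_q(\Sc),\qquad\|v\|_1\le C_*\eps .
\]
\end{Prop}

When the bound $\eps$ is known, the peaks created by the outliers can be cut off. Put $\eta=\eps+\log N/N$ and $F_j=\sum_{Q\in\D_j}P_Q\one_Q$, and let
\[
\widehat\jmath=\min\{0\le j\le J:\ \|F_i-F_j\|_\infty\le\kappa\eta2^{id}\ \text{ for all }j\le i\le J\}.
\]
Let $F$ be $F_{\widehat\jmath}$ truncated to $[0,M]$. Let $w\ge0$ be the least number such that $\int(|\widehat f_N-F|-w)_+\le2C_*\eps$. The \emph{clipped estimator} is
\[
\widetilde f_N=\max\{F-w,\ \min\{\widehat f_N,\ F+w\}\}.
\]
Neither estimator depends on $s,p,r,L$ or $q$.

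\section{Main results}\label{s4}

Put $s_*=(s-d/p)_+$, $q_c=p(1+s/d)$ and
\[
\gamma=\frac{s_*+d/q}{s_*+d},\qquad\rho=\frac{s_*+\min\{sp,d\}/q}{s_*+d}.
\]
The rate without outliers will be
\[
\varphi_N=\begin{cases}
N^{-s/(s+d)},&q<q_c,\\[2pt]
(\log N/N)^{s/(s+d)}\,(\log N)^{(1-p/r)_+/q},&q=q_c,\\[2pt]
(\log N/N)^{\rho},&q>q_c .
\end{cases}
\]
In both theorems $1\le q<\infty$, and the positive constants $C,c,N_0$ depend only on $d,\ell,M,s,p,r,L,q$.

\begin{Theo}\label{Th1}
Assume A1--A3. For $N\ge N_0$, on the event $\Omega_N$, for every $\eps\in[0,1]$ and every alteration of at most $\eps N$ points,
\begin{equation}\label{upper}
\|\widehat f_N-f\|_q\le C(\varphi_N+\eps^{1/q}),\qquad
\|\widetilde f_N-f\|_q\le C(\varphi_N+\eps^{\gamma}).
\end{equation}
The same bounds hold in expectation. For any sequence $\eps=\eps_N$, they hold almost surely for all large $N$.
\end{Theo}

\begin{Theo}\label{Th2}
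Let the clean sample be uniform on $S$, let $N\ge N_0$ and $\eps\in[0,1]$, and let $f_N$ be any estimator, possibly depending on $\eps,s,p,r,L,q$.

{\rm(a)} There are a frontier satisfying A1 and A3 and an alteration of at most $\eps N$ points such that
\[
\mathbb P\big\{\|f_N-f\|_q\ge c(\varphi_N+\eps^\gamma)\big\}\ge c .
\]

{\rm(b)} Suppose that, on clean data, $\mathbb P\{\|f_N-f\|_q\ge c\eps^\gamma\}\le1/4$ for all $f$ satisfying A1 and A3. Then for $f\equiv1$ and some alteration of at most $\eps N$ points, $\mathbb P\{\|f_N-1\|_q\ge c\eps^\gamma\}\ge1/2$.
\end{Theo}

The minimax rate is thus $\varphi_N+\eps^\gamma$ in all cases. Since $\gamma=1/q$ when $q=1$ or $s\le d/p$, the estimator $\widehat f_N$ attains it in these cases without knowing $\eps$.

For $q>1$, no estimator that ignores $\eps$ is optimal on all classes. Indeed, suppose that it attains $\varphi_N$ on clean data for one class with $s\le d/p$. Let $\eps\to0$ so slowly that $\eps^{1/q}/\varphi_N\to\infty$. By part (b), its error at the constant frontier can be made of order at least $\eps^{1/q}$. If $\eps$ decreases slowly enough, this exceeds the minimax rate of any given class with $s>d/p$, for which $\gamma>1/q$.

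In the setting of \cite{NG} we obtain the following statement.

\begin{Coro}
Let $d=1$ and $\ell=3$, and assume A1 and A2. If $f'$ is H\"older continuous with exponent $\beta-1\in(0,1]$, then almost surely, for all large $N$,
\[
\|\widehat f_N-f\|_1\le C\big(N^{-\beta/(1+\beta)}+\eps_N\big).
\]
\end{Coro}
This is the case $s=\beta$, $p=r=\infty$, $q=1$ of Theorem~\ref{Th1}. In particular, $O(N^{1/(1+\beta)})$ arbitrary outliers leave the rate unchanged. By Theorem~\ref{Th2}, whose test functions are smooth and periodic, no estimator tolerates a larger order.

\section{Conclusions}

Relaxing the covering constraints and localizing the program gives an LP-estimator that is $L_1$-optimal for unknown smoothness and an unknown number of outliers. A logarithmic factor in the $L_1$ rate is necessary exactly when $p\le d/(s+d)$. The proof of Theorem~\ref{Th2} shows why: such classes contain narrow dips that cannot be told from accidental gaps in the sample.

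The method needs the bound $M$ and an upper bound $\ell$ on the smoothness, and its constants have not been optimized. Densities that vanish at the frontier, which \cite{HPT,JMR} treat for H\"older classes and clean data, are not covered here.

\section{Appendix}

Subsection~\ref{a1} proves the three lemmas and Subsection~\ref{a2} the oracle inequality. The theorems are proved in Subsections~\ref{a3} and~\ref{a4}. One result from approximation theory is quoted at the end as Lemma~\ref{LW}.

\subsection{Proof of preliminary results}\label{a1}

\noindent\textbf{Proof of Lemma \ref{Llocal}.}
1. \emph{Definition of $\xi_Q$.} Let $\pi\in\Pi$ be a best approximation of $f$ in $L_1(Q)$, and put $E=N\int_Q|f-\pi|$. By (\ref{norm}), $\|\pi\|_Q\le2c_0M=\delta_0$. Put $N_k=N|Q|\delta_k$ and let $K$ be the first index with $N_K<1$, so that $P_Q=P^K$.

Cut $Q$ into $n_0^d$ equal cubes $R$ and define
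\[
A^+=\{x\in Q,\ y>\pi(x)\},\qquad A_{R,k}=\{x\in R,\ y>\pi(x)-a\delta_k\}.
\]
Let $\nu(A)$ be the number of clean points in $A$. Since $a\delta_k\le M^{-1}\le f$, the section of $A_{R,k}\cap S$ above $x\in R$ has length at least $a\delta_k-|f-\pi|(x)$. Hence, by A2,
\begin{equation}\label{means}
\mathbb E\nu(A^+)\le ME,\qquad\mathbb E\nu(A_{R,k})\ge32\theta N_k/a-E .
\end{equation}
Define $\xi_Q$ by
\[
e^{\xi_Q}=e+\exp\{\nu(A^+)-2ME\}+\sum_{k<K}\sum_R\exp\{8\theta N_k/a-E-\nu(A_{R,k})\}.
\]

2. \emph{Proof of (\ref{noise}).} For disjoint sets $A_i$ and signs $\lambda_i=\pm1$, the inequality $(1+t)^N\le e^{Nt}$ gives
\[
\mathbb E\exp\Big\{\sum_i\lambda_i\nu(A_i)\Big\}\le\prod_i\exp\{(e^{\lambda_i}-1)\mathbb E\nu(A_i)\}.
\]
Expand $\prod_{Q\in\mathcal F}e^{\xi_Q}$ and apply this bound to each term. Use (\ref{means}), $e-1<2$, $1-e^{-1}>1/2$ and $N_k\ge2^{K-1-k}$. The result is
\[
\mathbb E\prod_{Q\in\mathcal F}e^{\xi_Q}\le\Big(e+1+n_0^d\sum_{i\ge0}e^{-8\theta2^i/a}\Big)^{\#\mathcal F}=:C_1^{\#\mathcal F}.
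\]
A disjoint family is determined by its tree, and there are at most $2^{2^dn}$ trees with $n$ nodes. So the probability that some $\mathcal F$ has $\sum_{\mathcal F}\xi_Q>C_2\#T(\mathcal F)+2\log N$ is at most $N^{-2}\sum_{n\ge1}(2^{2^d}C_1e^{-C_2})^n$. This is at most $N^{-2}$ for large $C_2$.

3. \emph{One step of the iteration.} Put $\Gamma=E+o_Q+\xi_Q$. We claim that
\begin{equation}\label{step}
\|P^k-\pi\|_Q\le\delta_k\ \text{ and }\ N_k\ge\frac{4M\Gamma}{\theta a}
\quad\Longrightarrow\quad\|P^{k+1}-\pi\|_Q\le\delta_{k+1}.
\end{equation}
Write $\delta=\delta_k$ and $\Delta=P^{k+1}-\pi$, so that $\|\Delta\|_Q\le2\delta$. Let $H$ and $H_R$ be the numbers of observed points in $A^+$ and in $A_{R,k}$. By the definition of $\xi_Q$,
\begin{equation}\label{counts}
H\le2M\Gamma\le\theta aN_k/2,\qquad H_R\ge8\theta N_k/a-\Gamma\ge7\theta N_k/a .
\end{equation}
The polynomial $\pi$ satisfies (\ref{LP3}), so the optimality of $P^{k+1}$ gives
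\begin{equation}\label{opt}
\theta\delta N\int_Q\Delta+\sum_{X_i\in Q}\big[(Y_i-P^{k+1}(X_i))_+-(Y_i-\pi(X_i))_+\big]\le0 .
\end{equation}
A bracket is at least $-2\delta$ for a point of $A^+$ and is nonnegative for any other point. Therefore
\[
\frac1{|Q|}\int_Q\Delta\le\frac{2H}{\theta N|Q|}\le a\delta .
\]

Suppose that $\Delta<-3a\delta$ at a point of some $R$. The oscillation of $\Delta$ on $R$ is at most $2\delta d\ell/n_0\le a\delta$, so $\Delta\le-2a\delta$ on $R$. Each point of $A_{R,k}$ then has a bracket of at least $a\delta$, and (\ref{opt}) yields
\[
a\delta H_R\le2\delta H+2\theta\delta N_k\le3\theta\delta N_k .
\]
This contradicts (\ref{counts}). Thus $\Delta\ge-3a\delta$ on $Q$, and the mean of $|\Delta|$ on $Q$ is at most $7a\delta$. By (\ref{norm}), $\|\Delta\|_Q\le7c_0a\delta\le\delta/2$, which proves (\ref{step}).

4. \emph{Proof of (\ref{local}).} Let $k\le K$ be the first index with $N_k<4M\Gamma/(\theta a)$. By induction, $\|P^k-\pi\|_Q\le\delta_k$. By (\ref{LP3}), the remaining steps move the iterate by at most $2\delta_k$ in total. Hence $N|Q|\,\|P_Q-\pi\|_Q\le3N_k\lesssim\Gamma$. Finally, every $P\in\Pi$ satisfies $E\le N\int_Q|f-P|$ and $|Q|\,\|P-\pi\|_Q\le2c_0\int_Q|f-P|$.
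\CQFD

\noindent\textbf{Proof of Lemma \ref{Ltame}.}
For (a), note that $\#\{R\in\mathcal R:z_R>t\}\lesssim\min\{n,2^{md}e^{-t/C}\}$, and integrate against $qt^{q-1}dt$.

For (b), let $\Sc$ have $n_m\ge1$ members of level $m$. They account for at most $2^dn_m$ cubes of $\partial\Sc$ on each level $j\le m+1$, and for none on finer levels. By (a), the contribution of these cubes is at most a constant times
\[
\sum_{j\le m+1}2^{jd(q-1)}N^{-q}\,n_m\log^q(e2^{md}/n_m)\lesssim\sigma_m^q\psi(V_m).
\]
It remains to sum over $m$.
\CQFD

\noindent\textbf{Proof of Lemma \ref{Ltree}.}
Let $i_0$ be the least integer with $2^{i_0d}\ge4B$. There are $O(B)$ cubes of level at most $i_0$. For $j=i_0+i$ with $i\ge1$ we have $U_j\le2^{-i}$, so $\log(e/U_j)\ge i/2$.

At most $U_j^22^{jd}\le4B2^{-i}$ cubes of $\mathcal B_j$ have $\mu(Q)<\log(e/U_j)$. Each adds at most $i$ nodes of level greater than $i_0$ to the tree. Summing over $i$ gives $O(B)$ nodes.

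Any other node of level $i_0+i$ has mass at least $i/2$, because it contains a cube with this property. Let $Q_i(x)$ be the cube of level $i_0+i$ that contains $x$. The number of these nodes is at most
\[
\int_I\sum_{i\ge1}\frac{\one\{\mu(Q_i(x))\ge i/2\}}{\mu(Q_i(x))}\,d\mu(x).
\]
The mass $\mu(Q_i(x))$ does not increase with $i$. If $i^*$ is the last index with a nonzero term, the sum has $i^*$ terms, each at most $2/i^*$. The integral is therefore at most $2B$.
\CQFD

\subsection{Upper bound for $\widehat f_N$: proof of Proposition \ref{oracle}}\label{a2}

We work on $\Omega_N$ and put $h=|f-g|$. Call a cube \emph{inner} if it strictly contains a member of $\Sc$. On any other cube, $g$ coincides with an element of $\Pi$.

\medskip\noindent 1. \emph{Tame arrays.} For a family $\mathcal F$ of $k$ cubes of level $j$,
\begin{equation}\label{treesize}
\#T(\mathcal F)\le\sum_{i\le j}\min\{k,2^{id}\}\lesssim k\log(e2^{jd}/k).
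\end{equation}
By (\ref{noise}), the $k$-th largest $\xi_Q$ on a level $j\ge j_0$ is thus $O(\log(e2^{jd}/k))$. Hence $(\xi_Q)$ is tame. So is $\xi'_Q=\xi_Q+\max_{R\text{ child of }Q}\xi_R$, where the maximum is omitted on level $J$. The constants do not involve $\kappa$.

\medskip\noindent 2. \emph{Choice of $\kappa$.} On a level with $k_j\ge1$, put $U_j=k_j2^{-jd}$ and $t_j=\log(e/U_j)\ge1$. Every selected cube of this level has $D_Q\ge\kappa t_j$. Call it \emph{spurious} if it is not inner, $N\int_Qh<t_j$ and $o_Q<t_j$.

If $Q$ is not inner, (\ref{local}) on $Q$ and on its children gives $D_Q\le C_3(N\int_Qh+o_Q+\xi'_Q)$. A spurious cube therefore has $\xi'_Q>(\kappa/C_3-2)t_j$. Since $\xi'$ is tame, we can fix $\kappa=\kappa(d,\ell,M)$ so large that
\begin{equation}\label{spur}
\text{the spurious cubes of level $j$ have total volume at most }e^{-2t_j}\le U_j^2/4 .
\end{equation}

\noindent 3. \emph{A pointwise bound.} Let $D^\circ_Q=D_Q$ for the unselected cubes with levels in $[j_0,J)$, and $D^\circ_Q=0$ for all other cubes. By (\ref{stepup}), this array is tame. By the triangle inequality for the Orlicz norm, so is
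\[
z_R=\sum_{Q\supsetneq R}D_Q^\circ\,|R|/|Q| .
\]

Let $\Pc$ be the partition of $I$ into the maximal cubes that are not inner and contain no selected cube. Their levels lie in $[j_0,J]$. Each $R\in\Pc$ lies in a cube $\widehat R\in\widehat\Pc$. The cubes $Q$ with $R\subsetneq Q\subset\widehat R$ are inner and unselected. Telescoping over them and applying (\ref{local}) on $R$, we get
\begin{equation}\label{point}
\sup_R|P_{\widehat R}-g|\lesssim\frac{N\int_Rh+o_R+\xi_R+z_R\one\{R\ne\widehat R\}}{N|R|}.
\end{equation}
Moreover, $|\widehat f_N-f|\le h+|P_{\widehat R}-g|$ on $R$.

\medskip\noindent 4. \emph{The case $q>1$.} Consider a level with $k_j\ge1$. Let $V'_j$ be the volume of its inner selected cubes, and let $\mathcal H_j$ be the set of its selected cubes with $N\int_Qh\ge t_j$. Let $W_j$ be the volume of $\mathcal H_j$ if this volume is at least $U_j^2/4$, and let $W_j=0$ otherwise.

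Call a selected cube of level $j$ \emph{good} if $k_j>4o_I$, or if it is inner, or if it lies in $\mathcal H_j$ and $W_j>0$. Call it \emph{bad} otherwise. Denote the two families by $\mathcal G$ and $\mathcal B$.

Bad cubes occur only when $k_j\le4o_I$. By (\ref{spur}), those with $o_Q<t_j$ have volume at most $U_j^2/2$. Lemma~\ref{Ltree}, with $\mu(Q)=o_Q$ and $B=o_I$, gives
\begin{equation}\label{bad}
\#T(\mathcal B)\lesssim o_I .
\end{equation}
(If $o_I=0$, then $\mathcal B$ is empty.)

The good cubes of level $j$ have volume at most $4(V_j'+W_j)$. This is clear if $k_j\le4o_I$. Otherwise the cubes with $o_Q\ge t_j$ have volume less than $U_j/4$, so that $U_j\le V'_j+W_j+3U_j/4$ by (\ref{spur}).

The function $\psi$ is comparable to the increasing concave function $V\mapsto\int_0^V\log^q(e/t)\,dt$. Hence $V\le\sum_i\lambda_iV_{i}$, with $\lambda_i\ge1$ and all volumes in $[0,1]$, implies $\psi(V)\lesssim\sum_i\lambda_i\psi(V_{i})$. Since $V'_j\le\sum_{m>j}2^{(m-j)d}V_m$, where $V_m$ are the volumes attached to $\Sc$,
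\[
\sum_j\sigma_j^q\psi(V'_j)\lesssim\sum_m\sigma_m^q\psi(V_m)\sum_{j<m}2^{-(m-j)d(q-1)}\lesssim\Lambda_q(\Sc)^q .
\]

Let $\bar h$ be the dyadic maximal function of $h$, and $\bar h^*$ its decreasing rearrangement. If $W_j>0$, then $\bar h\ge\sigma_jt_j\ge\sigma_j\log(e/W_j)/3$ on a set of volume $W_j$. Group the levels according to the integer $i\ge0$ for which $2^{-i-1}<W_j\le2^{-i}$. Within a group the numbers $\psi(W_j)$ are comparable and the $\sigma_j$ grow geometrically, so the finest level dominates. By Doob's maximal inequality,
\[
\sum_j\sigma_j^q\psi(W_j)\lesssim\sum_{i\ge0}2^{-i}\,\bar h^*(2^{-i-1})^q\lesssim\|\bar h\|_q^q\lesssim\|h\|_q^q .
\]
Altogether,
\begin{equation}\label{good}
\Lambda_q(\mathcal G)\lesssim\Lambda_q(\Sc)+\|h\|_q .
\end{equation}

Every $R\in\Pc$ belongs to $\partial\Sc\cup\partial\mathcal G\cup\partial\mathcal B$, and it belongs to $\partial\Sc$ if $R\ne\widehat R$. With $C$ the constant in (\ref{point}), define on $R$
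\begin{align*}
u&=h+C\bar h+C\,\frac{\xi_R+z_R}{N|R|}\,\one\{R\in\partial\Sc\cup\partial\mathcal G\},\\
v&=C\,\frac{o_R+\xi_R\one\{R\in\partial\mathcal B\}}{N|R|}.
\end{align*}
Then $|\widehat f_N-f|\le u+v$. Lemma~\ref{Ltame}(b) and (\ref{good}) give the bound on $\|u\|_q$. Since $\#T(\Pc\cap\partial\mathcal B)\le(2^d+1)\#T(\mathcal B)$, inequalities (\ref{noise}) and (\ref{bad}) give $\|v\|_1\lesssim o_I/N\le2\eps$, with a constant free of $q$.

\medskip\noindent 5. \emph{The case $q=1$: size of the partition.} Put $\mu(Q)=N\int_Qh+o_Q$ and $B=\mu(I)+\#T(\Sc)$. By (\ref{treesize}),
\[
B/N\lesssim\|h\|_1+\Lambda_1(\Sc)+\eps .
\]
A selected cube that is neither inner nor spurious has $\mu(Q)\ge t_j\ge1$. Hence $k_j\le B+k_j/4$, and Lemma~\ref{Ltree} applies to the selected cubes that are not inner. The inner ones lie in $T(\Sc)$. Thus $\#T(\Pc)\lesssim B$, and by (\ref{noise}),
\begin{equation}\label{sumB}
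\sum_{R\in\Pc}\Big(N\int_Rh+o_R+\xi_R\Big)\lesssim B .
\end{equation}

\noindent 6. \emph{The case $q=1$: the terms $z_R$.} Summing $z_R$ over all of $\Pc$ would lose a logarithm. We avoid this by merging the cubes along unbranched chains, in the manner of the ring partitions of {\sc Cohen} {\it et al.}~\cite{CDPX}.

Call a child of an inner cube \emph{active} if it contains a member of $\Sc$. Call an inner cube \emph{plain} if it has exactly one active child and this child is not in $\Sc$. Call $R\in\Pc$ \emph{redundant} if its parent and its grandparent are both plain and contained in $\widehat R$.

For a redundant $R$, let $Q_1$ be the largest cube in the chain of consecutive plain ancestors of $R$ inside $\widehat R$. Choose a non-active child $R_1$ of $Q_1$, depending only on $Q_1$. Then $R_1$ belongs to $\Pc$ and is not redundant. A member of $\Sc$ that meets $R$ or $R_1$ must contain $Q_1$. So $P_{\widehat R}-g$ is given by one polynomial $P$ on $R_1$ and on all the redundant cubes attached to $Q_1$. By equivalence of norms on $\Pi$, $\int_{Q_1}|P|\lesssim\int_{R_1}|P|$. Consequently, by (\ref{point}) and (\ref{sumB}),
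\begin{equation}\label{rep}
\sum_{R\in\Pc}\int_R|P_{\widehat R}-g|\lesssim\frac BN+\frac1N\sum_{R\in\mathcal R}z_R,
\end{equation}
where $\mathcal R$ is the set of non-redundant $R\in\Pc$ with $R\ne\widehat R$.

Each $R\in\mathcal R$ is a child or a grandchild of a cube of one of three kinds: an inner cube of $\widehat\Pc$, the parent of a member of $\Sc$, or a cube with at least two active children. The cubes of each kind can be mapped injectively to members of $\Sc$ strictly inside them. For the first kind this follows from disjointness, and for the second it is obvious. For the third, order the children, step to the second active child, and then keep stepping to the first active child until a minimal member of $\Sc$ is reached. The starting cube is recovered as the last place where the path from $I$ does not take the first active child.

So if $\Sc$ has $n_m$ members of level $m$, they are charged with $O(n_m)$ cubes of $\mathcal R$, all of level at most $m+1$. Lemma~\ref{Ltame}(a) gives $\sum_{\mathcal R}z_R\lesssim N\Lambda_1(\Sc)$. By (\ref{rep}),
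\[
\|\widehat f_N-f\|_1\lesssim\|h\|_1+\Lambda_1(\Sc)+\eps .
\]
It remains to take for $u$ and $v$ suitable multiples of $|\widehat f_N-f|$.
\CQFD

\subsection{Proof of Theorem \ref{Th1}}\label{a3}

\noindent 1. \emph{Notation.} Let $n=N$ if $q<q_c$, and $n=N/\log N$ otherwise. Put
\[
\lambda_j=\frac{2^{jd}}n,\qquad j_1=\Big\lfloor\frac{\log_2n}{s+d}\Big\rfloor,\qquad j_2=\Big\lfloor\frac{\log_2n}{s_*+d}\Big\rfloor .
\]
For large $N$ we have $j_0\le j_1\le j_2\le J$, $\lambda_{j_1}\asymp2^{-j_1s}$ and $\lambda_{j_2}\asymp2^{-j_2s_*}$.

When $p<q$, put $\tau_j=2^{-jsp}\lambda_j^{q-p}$. This sequence is geometric with ratio $2^{d(q-q_c)}$, and
\begin{equation}\label{tau}
\tau_{j_1}\asymp\lambda_{j_1}^q\asymp n^{-qs/(s+d)},\qquad\tau_{j_2}\asymp n^{-q\rho}.
\end{equation}

Let $\pi_j$ be a best $L_p$ approximation of $f$ by elements of $\Pi$ on the cubes of $\D_j$. Let $b_j$ be the step function equal to $\sup_Q|\pi_j-\pi_{j-1}|$ on each $Q\in\D_j$. By Lemma~\ref{LW} and equivalence of quasi-norms on $\Pi$,
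\[
\|f-\pi_j\|_p+\|b_j\|_p\le\alpha_j2^{-js},\qquad\|(\alpha_j)\|_{l_r}\lesssim1 .
\]
The same equivalence gives $\|\pi_j\|_\infty\lesssim1$. Also $\|b_j\|_\infty\lesssim2^{-j(s-d/p)}$, which is summable when $s>d/p$. In all cases, therefore,
\begin{equation}\label{supapp}
\|f-\pi_j\|_\infty\lesssim2^{-js_*}.
\end{equation}

\noindent 2. \emph{Choice of $\Sc$ and $g$.} We show that they can be chosen so that
\begin{equation}\label{approx}
\|f-g\|_q+\Lambda_q(\Sc)\lesssim\varphi_N .
\end{equation}
If $p\ge q$, take $\Sc=\D_{j_0}\cup\D_{j_1}$ and $g=\pi_{j_1}$.

If $p<q$, add to this family the cubes of levels $j\in(j_1,j_2]$ on which $b_j>\lambda_j$, and take
\[
g=\pi_{j_1}+\sum_{j_1<j\le j_2}(\pi_j-\pi_{j-1})\one\{b_j>\lambda_j\}.
\]
For numbers $x_j\in[0,1]$ we have $(\sum\lambda_jx_j)^q\lesssim\sum\lambda_j^qx_j^p$. Indeed, if the right-hand side equals $A^q$, then $x_j\le\min\{1,(A/\lambda_j)^{q/p}\}$, and two geometric series give $\sum\lambda_jx_j\lesssim A$. Apply this pointwise with $x_j=\lambda_j^{-1}b_j\one\{b_j\le\lambda_j\}$. By (\ref{supapp}) we also have $\|f-\pi_{j_2}\|_q^q\lesssim\tau_{j_2}$. Hence
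\[
\|f-g\|_q^q\lesssim\tau_{j_2}+\sum_{j_1<j\le j_2}\alpha_j^p\tau_j .
\]

The levels $j_0$ and $j_1$ contribute $O(\tau_{j_1})$ to $\Lambda_q(\Sc)^q$. For $j>j_1$, Markov's inequality gives $V_j\le(\alpha_j2^{-js}/\lambda_j)^p$. If $q<q_c$, it follows that $\sigma_j^q\psi(V_j)\lesssim(1+j-j_1)^q\tau_j$. If $q\ge q_c$, we use that a nonzero $V_j$ is at least $1/N$, and get $\sigma_j^q\psi(V_j)\lesssim\lambda_j^qV_j\le\alpha_j^p\tau_j$.

The sum of all these terms is $O(\tau_{j_1})$ if $q<q_c$, and $O(\tau_{j_2})$ if $q>q_c$. If $q=q_c$, then $\tau_j$ is constant, and $\sum_{j\le j_2}\alpha_j^p\lesssim(\log N)^{(1-p/r)_+}$ by H\"older's inequality. With (\ref{tau}), this proves (\ref{approx}).

\medskip\noindent 3. \emph{The estimator $\widehat f_N$.} By Proposition~\ref{oracle}, $|\widehat f_N-f|\le u+v$ with $\|u\|_q\lesssim\varphi_N$ and $\|v\|_1\le C_*\eps$. The error is also at most $M$, so it is at most $u+\min\{v,M\}$. This gives the first bound in (\ref{upper}).

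\medskip\noindent 4. \emph{The pilot $F$.} Let $j^*$ be the least $j\ge0$ such that $f$ is within $\eta2^{jd}$, in $L_\infty$, of a function that is piecewise in $\Pi$ on $\D_j$. For large $N$ we have $\eta2^{Jd}\ge M$, so $j^*\le J$.

By (\ref{noise}), $o_Q+\xi_Q\lesssim N\eta$ for all $Q$. Thus (\ref{local}) gives $\|F_i-f\|_\infty\le C_4\eta2^{id}$ for $j^*\le i\le J$, where $C_4=C_4(d,\ell,M)$ does not involve $\kappa$. We require $\kappa\ge2C_4$. Then $\widehat\jmath\le j^*$, and
\[
\Delta_F:=\|F-f\|_\infty\le(\kappa+C_4)\eta2^{j^*d}\lesssim\eta^{s_*/(s_*+d)} .
\]
The last step is trivial if $j^*=0$. Otherwise it follows from (\ref{supapp}) at level $j^*-1$ and the minimality of $j^*$.

\medskip\noindent 5. \emph{The estimator $\widetilde f_N$.} By construction, $\|\widetilde f_N-\widehat f_N\|_1\le2C_*\eps$ and $|\widetilde f_N-f|\le w+\Delta_F$. Hence $|\widetilde f_N-f|\le u+\min\{v+|\widetilde f_N-\widehat f_N|,\ w+\Delta_F\}$, and
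\[
\|\widetilde f_N-f\|_q\le\|u\|_q+(3C_*\eps)^{1/q}(w+\Delta_F)^{1-1/q}.
\]
If $w>2\Delta_F$, the minimality of $w$ gives
\[
2C_*\eps=\int(|\widehat f_N-F|-w)_+\le\int(u-w/2)_++C_*\eps\le(w/2)^{1-q}\|u\|_q^q+C_*\eps .
\]
So $\eps w^{q-1}\lesssim\|u\|_q^q$, and the error is $O(\varphi_N)$.

If $w\le2\Delta_F$, the error is $O(\varphi_N+\eps^{1/q}\Delta_F^{1-1/q})$. For $s_*=0$ the second term is $O(\eps^\gamma)$. For $s_*>0$ it is $O(\eta^\gamma)$. In that case $(\log N/N)^\gamma\lesssim\varphi_N$, because $\gamma>s/(s+d)$ for $q<q_c$, $\gamma=s/(s+d)$ for $q=q_c$, and $\gamma=\rho$ for $q>q_c$. This proves (\ref{upper}).

Both errors are at most $M$ outside $\Omega_N$, which gives the bounds in expectation. The almost sure statement follows from the Borel--Cantelli lemma.
\CQFD

\subsection{Lower bounds: proof of Theorem \ref{Th2}}\label{a4}

We keep $n,\lambda_j,j_1,j_2,\tau_j$ from Subsection~\ref{a3}. Fix a nonzero $C^\infty$ function $\Phi$, with $0\le\Phi\le1$ and support in $(0,1)^d$. Let $\Phi_Q$ be its copy rescaled to $Q$.

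If $\mathcal F_j\subset\D_j$ has volume $V_j$, then
\[
\omega_\ell\Big(\sum_{Q\in\mathcal F_j}\Phi_Q,t\Big)_p\lesssim V_j^{1/p}\min\{1,(2^jt)^\ell\}.
\]
Indeed, a difference of order $\ell$ is bounded by a multiple of the minimum, and it vanishes outside a set of volume $(\ell+1)V_j$. The power $\min\{p,1\}$ of the modulus is subadditive, and $0<s<\ell$. Convolution with a geometrically decaying sequence is bounded on every $l_r$, so for $y_j\ge0$,
\begin{equation}\label{bes}
\Big|1-\sum_jy_j\sum_{Q\in\mathcal F_j}\Phi_Q\Big|_{s,p,r}\lesssim\big\|(2^{js}y_jV_j^{1/p})_j\big\|_{l_r}.
\end{equation}
Below, $c_1\in(0,1/4]$ is a small constant.

\medskip\noindent 1. \emph{A family of frontiers.} We choose a set $\mathcal J$ of levels and, for each $j\in\mathcal J$, a number $n_j$ of \emph{blocks}. Each of these blocks consists of $m$ cubes of level $j$, and all the cubes are disjoint.

If $q<q_c$, take $\mathcal J=\{j_1\}$, $m=2$ and $n_{j_1}=2^{j_1d-1}$.

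If $q=q_c$ and $r>p$, let $\mathcal J$ be the set of integers in the middle third of $[j_1,j_2]$, so that $\#\mathcal J\asymp\log N$. In the other cases with $q\ge q_c$, let $\mathcal J=\{j_2\}$. For $q\ge q_c$ put
\[
\bar V_j=(2^{-js}/\lambda_j)^p,\qquad n_j=\big\lceil2^{jd}\,\bar V_j\,(\#\mathcal J)^{-p/r}\big\rceil .
\]
The sequence $\bar V_j$ is geometric, with $\bar V_{j_1}\asymp1$ and $\bar V_{j_2}\asymp2^{-j_2\min\{sp,d\}}$. Hence, for $j\in\mathcal J$ and large $N$, the number being rounded is bounded away from zero, and $n_j2^{-jd}\le N^{-2b}$ for some constant $b>0$. Take $m=\lfloor N^b\rfloor$. The required dyadic cubes have total volume less than $1$, so they can be placed disjointly, the largest first.

Choose one cube in each block, uniformly and independently, and let
\[
f=1-\sum_{j\in\mathcal J}c_1\lambda_j\sum_{\text{chosen }Q\in\D_j}\Phi_Q .
\]
Then $1/2\le f\le1$, and A3 holds for small $c_1$ by (\ref{bes}). By (\ref{tau}), in every case,
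\[
G:=\sum_{j\in\mathcal J}n_j2^{-jd}\lambda_j^q\asymp\varphi_N^q .
\]

\noindent 2. \emph{The term $\varphi_N$.} Leave the sample unaltered. Attach to each cube $Q$ of a block its \emph{dip} $\{(x,y):1-c_1\lambda_j\Phi_Q(x)<y\le1\}$. The integral of $f$ does not depend on the choices. So the posterior law of the chosen cube in a block is uniform over the cubes whose dip contains no observation.

Given $f$, a sample point falls in a given unchosen dip with probability $\chi\le2c_1/n$. For small $c_1$,
\[
(1-\chi)^N\ge e^{-4c_1N/n}\ge1/m .
\]
Let $Z$ be the number of empty unchosen dips in a block. Then $\mathbb EZ\ge1/2$. Since $1-2\chi\le(1-\chi)^2$, we also have $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Therefore $\mathbb P\{Z\ge1\}\ge1/3$.

On this event the posterior on the block is uniform over at least two functions. The $q$-th powers of their mutual $L_q$ distances are of order $2^{-jd}\lambda_j^q$, so the posterior loss of any estimator on the block is at least of this order. Summing over the blocks shows that every estimator has Bayes risk $\mathbb E\|f_N-f\|_q^q\gtrsim G$.

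Apply this to the member of the family nearest to $f_N$. Its error is at most twice that of $f_N$, and the $q$-th power of its error is always $O(G)$. It follows that $\mathbb P\{\|f_N-f\|_q\ge c\varphi_N\}\ge c$ for some member $f$.

\medskip\noindent 3. \emph{The term $\eps^\gamma$.} Let $\eps>0$, $j=\lceil\log_2(1/\eps)/(s_*+d)\rceil$ and $Q\in\D_j$. Put
\[
f^{(0)}=1,\qquad f^{(1)}=1-c_12^{-js_*}\Phi_Q .
\]
Both functions satisfy A1 and, by (\ref{bes}), A3. For small $c$ we have $\|f^{(0)}-f^{(1)}\|_q\ge2c\eps^\gamma$. The region between the two graphs has area at most $\eps/4$.

Under $f^{(0)}$, let the adversary replace the points of this region by independent uniform points below $f^{(1)}$, provided there are at most $\eps N$ of them. By Markov's inequality, this condition fails with probability at most $1/4$. If the replacement were always made, the result would be a clean sample from $f^{(1)}$. So the law of the altered sample is within $1/4$, in total variation, of the law of a clean sample from $f^{(1)}$.

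The events $\{\|f_N-f^{(i)}\|_q<c\eps^\gamma\}$, $i=0,1$, are disjoint. This proves (b). It also shows that, in one of the two situations, the error is at least $c\eps^\gamma$ with probability at least $3/8$. Together with Step~2, and after decreasing $c$, this proves (a).
\CQFD

We have used the following form of Whitney's theorem.

\begin{lemma}[{\sc DeVore} \& {\sc Popov} \cite{DP}]\label{LW}
Let $0<p\le\infty$, $f\in L_p(I)$ and $j\ge0$. There is a function $\pi$, equal to an element of $\Pi$ on each cube of $\D_j$, such that $\|f-\pi\|_p\le C(d,\ell,p)\,\omega_\ell(f,2^{-j})_p$.
\end{lemma}

\end{document}
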